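# A sharp lower bound on back-assisted randomness distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** García-Patrón, Matthews and Winter showed that feedback can make a quantum channel better at distributing shared randomness than at communicating. We determine how much can be lost by allowing only feedback instead of two-way classical communication. For every non-constant finite-dimensional channel with input dimension $d$, the back-assisted and two-way assisted randomness distribution capacities and the feedback communication capacity satisfy $R_\leftarrow\ge C_\leftarrow\log d/(C_\leftarrow+\log d-R_\leftrightarrow)$. It follows that randomness distribution beats communication with feedback alone exactly when it does so with two-way assistance. An explicit family of entanglement-breaking channels attains the bound to within five bits. To leading order in $\log d$, this bound and the inequalities $C_\leftarrow\le R_\leftarrow\le R_\leftrightarrow\le\log d$ are the only constraints on the three capacities. For entanglement-breaking channels we also determine their joint range with the mutual information of the channel.

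## I. Summary

Suppose Alice and Bob generate shared randomness using a noisy channel $\mathcal E$ and auxiliary classical messages in both directions. If Alice's auxiliary link is removed, she can send her messages through $\mathcal E$ instead. This consumes channel uses, and the definitions place no fixed limit on the rate of her messages. How much of the original rate survives?

García-Patrón, Matthews and Winter [1] defined the randomness distribution capacities $R_\leftarrow$ and $R_\leftrightarrow$, with back and two-way assistance, and the corresponding communication capacities $C_\leftarrow$ and $C_\leftrightarrow$. With $I$ the mutual information of the channel, they proved
$$C_\leftarrow\le R_\leftarrow\le R_\leftrightarrow\le I,\qquad C_\leftarrow\le C_\leftrightarrow\le R_\leftrightarrow. \tag{1}$$
They showed that $C_\leftarrow<R_\leftarrow$ is possible. The relation between $R_\leftarrow$ and $R_\leftrightarrow$ was left open.

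Throughout, channels are finite-dimensional, $d\ge2$ is the input dimension, and logarithms are base two. Section II recalls the definitions. In Section III we strengthen the first inequality of (1).

**Theorem 1.** *For any non-constant channel, $R_\leftrightarrow\le\log d$ and*
$$R_\leftarrow\ \ge\ \frac{C_\leftarrow\log d}{C_\leftarrow+\log d-R_\leftrightarrow}. \tag{2}$$

The reason is that Alice's messages can always be compressed to about $\log d-R_\leftrightarrow$ bits per channel use. For communication, a simpler argument shows that nothing is lost.

**Proposition 2.** *For any channel, $C_\leftrightarrow=C_\leftarrow$.*

Subtract $C_\leftarrow$ from both sides of (2), and note that the denominator is at most $\log d$. This gives

**Corollary 3.** *For any channel,*
$$R_\leftarrow-C_\leftarrow\ \ge\ \frac{C_\leftarrow}{\log d}\,(R_\leftrightarrow-C_\leftrightarrow).$$
*In particular, $R_\leftarrow>C_\leftarrow$ if and only if $R_\leftrightarrow>C_\leftrightarrow$.*

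In Section IV we prove an upper bound that distinguishes back-assisted from two-way protocols. In Section V we use it to show that Theorem 1 cannot be improved at leading order. Let $\mathcal R$ be the set of quadruples satisfying
$$0\le a_1\le a_2\le a_3\le a_4\le1,\qquad a_2(a_1+1-a_3)\ge a_1 .$$

**Theorem 4.** *Fix $a\in\mathcal R$ with $0<a_3<1$. For integers $\lambda\to\infty$ there are entanglement-breaking channels with $\log d=\lambda+O(\log\lambda)$ and*
$$C_\leftarrow=a_1\lambda+O(1),\qquad R_\leftarrow=a_2\lambda+O(1),\qquad R_\leftrightarrow=a_3\lambda+O(1).$$
*Both $I$ and the logarithm of the output dimension are $a_4\lambda+O(\log\lambda)$. The implied constants depend only on $a$.*

**Corollary 5.** *The closure of the set of quadruples $(C_\leftarrow,R_\leftarrow,R_\leftrightarrow,I)/\log d$, over entanglement-breaking channels of all dimensions, is $\mathcal R$. The closure of the set of triples $(C_\leftarrow,R_\leftarrow,R_\leftrightarrow)/\log d$, over all channels, is the projection of $\mathcal R$ onto its first three coordinates.*

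Taking $a=(\frac16,\frac14,\frac12,\frac12)$ shows that (2) is false with the output dimension in place of $d$. In Subsection V-C we give an explicit example in which $R_\leftarrow$ is, up to a constant, the harmonic mean of the other two capacities.

**Proposition 6.** *For integers $1\le\mu\le\lambda$ there is an explicit entanglement-breaking channel with $d=4^\lambda+2^\mu$ and*
$$\mu\le C_\leftarrow\le\mu+1,\qquad \lambda\le R_\leftrightarrow\le\lambda+1,\qquad \frac{2\lambda\mu}{\lambda+\mu}\le R_\leftarrow\le\frac{2\lambda\mu}{\lambda+\mu}+4 .$$
*For this channel the two sides of (2) differ by less than five bits.*

### A. Previous work

For quantum-classical channels, [1] proves $R_\leftarrow=R_\leftrightarrow=I$, and for classical-quantum channels it proves that all the capacities coincide. We know of no earlier lower bound on $R_\leftarrow$ in terms of $R_\leftrightarrow$ for general channels. For quantum communication, Leung, Lim and Shor [2] separated back assistance from two-way assistance.

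One-way distillation of randomness from states was characterised by Devetak and Winter [3]. Lami, Regula, Wang and Wilde [4] gave upper bounds that allow two-way communication, including the state analogue of $R_\leftrightarrow\le\log d$.

Wilde [5] recently showed that a two-round protocol beats the one-way rate of every non-trivial qubit isotropic state. That one-way rate is at least the Holevo information of the corresponding depolarising channel. Combining his result with Corollary 3 gives $R_\leftarrow>C_\leftarrow$ for the entanglement-breaking qubit channels $\rho\mapsto(1-p)\rho+p\mathbb 1/2$ with $2/3\le p<1$.

Several of our tools are borrowed. Lemma 7 abstracts the compression of feedback in [1, Section III]. Subsection III-C adapts Winter's measurement compression [6], which Krovi and Devetak [7] applied to purity distillation. Ding, Quek, Shor and Wilde [8] tracked a local entropy through a feedback protocol, on the receiver's side.

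Our examples combine the randomly chosen measurement of echo-correctable channels [9] with information locking [10], [11]. Lemma 10(c) is related to the additivity of locally accessible information for separable ensembles [12]. Lemma 11 consists of standard Dvoretzky-type estimates [11], [13].

## II. Definitions

We use the definitions of [1]. A **two-way protocol** is a finite sequence of steps, starting from uncorrelated finite-dimensional systems and interleaved with local operations. Each step is either a use of $\mathcal E$ or a noiseless classical message in one of the two directions. We write $n$ for the number of channel uses and $Z=(Z_1,\dots,Z_m)$ for the messages, which take values in a finite set $\mathcal A_Z$. At the end Alice outputs $J$ and Bob outputs $K$. The protocol is **back-assisted** if all messages go from Bob to Alice.

The **net rate** is $\frac1n(H(K)-\log|\mathcal A_Z|)$. The capacities $R_\leftrightarrow$ and $R_\leftarrow$ are the suprema of net rates achievable as $n\to\infty$ with $\Pr(J\ne K)\to0$ and $|\mathcal A_K|\le2^{cn}$. The constant $c$ is fixed along each sequence of protocols but may depend on the target rate. The proof of $C_\leftarrow\le R_\leftarrow$ in [1] uses the same convention.

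In a **communication protocol** Alice sends a message $M$, with $|\mathcal A_M|\le2^{cn}$ and vanishing worst-case error. Only the forward auxiliary messages $F$ are subtracted, so the net rate is $\frac1n(\log|\mathcal A_M|-\log|\mathcal A_F|)$. This defines $C_\leftarrow$, $C_\leftrightarrow$ and the unassisted capacity $C$.

The **mutual information** $I$ is the maximum, over inputs, of the mutual information between a reference system and the channel output. A non-constant channel has $C_\leftarrow\ge C>0$, while for a constant channel all quantities in (1) vanish. For entanglement-breaking channels $I\le\log d$, and $C_\leftarrow=C$ equals the Holevo information [14], [15].

If $\Pr(J\ne K)\le\epsilon$, Fano's inequality gives
$$H(K)-\log|\mathcal A_Z|\le H(K|Z)\le I(J:K|Z)+\epsilon cn+1. \tag{3}$$
So each randomness distribution capacity is at most the supremum of $\frac1nI(J:K|Z)$ over protocols of the relevant kind, with no requirement on the error.

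If $(X,V)$ and $(X',V')$ are within total variation distance $\delta$, then
$$|H(X|V)-H(X'|V')|\le\delta\log|\mathcal A_X|+1. \tag{4}$$
To see this, couple the pairs optimally and condition on whether they agree. The alphabet of $V$ plays no role.

## III. Turning two-way protocols into back-assisted protocols

In this section we prove Theorem 1 and Proposition 2.

### A. Compressing the back communication

**Lemma 7.** *In a back-assisted protocol with $n$ channel uses, let $V_k$ be a classical variable that Alice holds when $Z_k$ is sent. Then*
$$nR_\leftarrow\ge\sum_kI(Z_k:V_k|Z_{<k}).$$

*Proof.* Run $\ell$ copies in parallel. By the Slepian–Wolf theorem, the $\ell$ values of $Z_k$ can be encoded in $\ell(H(Z_k|Z_{<k}V_k)+\delta)$ bits and recovered from the values of $(Z_{<k},V_k)$, with error $o(1)$ as $\ell\to\infty$. Bob sends only these encodings, and Alice proceeds with her estimates.

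Until her first wrong estimate, the run is identical to $\ell$ independent runs of the original protocol. Hence all estimates are correct with probability $1-o(1)$, and Bob's uncompressed messages are within $o(1)$ of being i.i.d.

Take these messages as $K$ and Alice's estimates as $J$. By (4), $H(K)=\ell H(Z)-o(\ell)$. Subtracting the communication and using the chain rule gives the claimed rate as $\ell\to\infty$ and $\delta\to0$. For block lengths not divisible by $n$, ignore the leftover channel uses. ∎

### B. An entropy budget for Alice's messages

Fix a two-way protocol $\Pi$ with $n$ channel uses, and put $r=\frac1nI(J:K|Z)$. Without changing the law of $(Z,J,K)$, we purify it as follows. The initial states are pure. Local operations are isometries controlled by earlier messages. Each message or output is produced by measuring a register in its computational basis. Each channel use is replaced by its Stinespring isometry.

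Let $\mathsf A$ denote Alice's systems, and let $\mathsf R$ denote Bob's systems together with all channel environments. Conditional on the messages so far, $\mathsf{AR}$ is pure. For a forward message $Z_k$, put
$$\gamma_k=I(Z_k:\mathsf R|Z_{<k}),$$
evaluated just after Alice's measurement. Let $n\gamma$ be the sum of $\gamma_k$ over the forward messages.

**Lemma 8.** $\gamma+r\le\log d$.

*Proof.* Follow the entropy of $\mathsf A$ conditional on the messages so far. It starts at zero and is unchanged by local isometries. A message from Bob cannot increase it, by concavity. A channel use removes a $d$-dimensional system from $\mathsf A$, so it increases the entropy by at most $\log d$.

By purity, a forward message changes the entropy from $H(\mathsf R|Z_{<k})$ to $H(\mathsf R|Z_{\le k})$. This is a decrease of exactly $\gamma_k$.

Just before the outputs are measured, we therefore have $H(\mathsf R|Z)=H(\mathsf A|Z)\le n\log d-n\gamma$. Finally, $I(J:K|Z)\le I(J:\mathsf R|Z)\le H(\mathsf R|Z)$. ∎

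Together with (3), this proves $R_\leftrightarrow\le\log d$.

### C. Replacing the forward communication

We use the **covering lemma** [16] in the following form. Let $\{p(f),\rho_f\}$ be a finite ensemble with average $\rho$ and Holevo quantity $\chi$, and fix $\delta>0$. Draw words $\mathbf f(1),\dots,\mathbf f(N)$ independently from $p^{\otimes\ell}$, and let $\rho_{\mathbf f}$ be the product state of the word $\mathbf f$. Then
$$\mathbb E\Big\|\frac1N\sum_u\rho_{\mathbf f(u)}-\rho^{\otimes\ell}\Big\|_1\to0$$
as $\ell\to\infty$, uniformly over $N\ge2^{\ell(\chi+\delta)}$.

Fix $\delta>0$ and $0<C'<C_\leftarrow$. Consider a forward message $Z_k$ of $\Pi$, and a value $\zeta$ of $Z_{<k}$ with probability $p(\zeta)>0$. Let $\psi^\zeta$ be the state of $\mathsf{AR}$ before Alice measures. She obtains $Z_k=f$ with probability $p(f|\zeta)$, leaving a pure state $\psi^{\zeta,f}$.

The marginals $\psi^{\zeta,f}_{\mathsf R}$ average to $\psi^\zeta_{\mathsf R}$. Their Holevo quantities $\chi_\zeta$ satisfy $\sum_\zeta p(\zeta)\chi_\zeta=\gamma_k$. Put
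$$N_\zeta=\lceil2^{\ell p(\zeta)(\chi_\zeta+\delta)}\rceil,\qquad N_k=\prod_\zeta N_\zeta ,$$
so that $\log N_k=\ell(\gamma_k+\delta)+O(1)$.

We define a back-assisted protocol $\Pi'$. It runs $\ell$ copies of $\Pi$ in parallel, keeping the channel uses and back messages. At each forward message $Z_k$, the parties group the copies by their value of $\zeta$ and do the following.

1. For each group, Bob draws a codebook of $N_\zeta$ words $\mathbf f(u)$ and sends it to Alice. A word has one letter per copy in the group, and all letters are independent with law $p(\cdot|\zeta)$.
2. For each group, Alice applies the local operation that brings the product of the states $\psi^\zeta$ closest to
$$N_\zeta^{-1/2}\sum_u|u\rangle\,|\psi^{\zeta,\mathbf f(u)}\rangle, \tag{5}$$
where she holds the register $u$. She measures this register. Call the tuple of outcomes $U_k$.
3. She transmits $U_k$ by a back-assisted communication protocol with $\lceil(\log N_k)/C'\rceil$ uses of $\mathcal E$ and error $o(1)$. Let $G_k$ be its feedback and $\hat U_k$ Bob's estimate.
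4. Bob returns $\hat U_k$. Both continue as if the forward messages had been the words indexed by $\hat U_k$.

On histories that have probability zero in $\Pi$, the parties act arbitrarily. At the end they obtain $\ell$-tuples of outputs $\mathbf J,\mathbf K$, and Bob sends $\mathbf K$ to Alice.

We compare $\Pi'$ with an **ideal experiment**, consisting of $\ell$ independent runs of $\Pi$ with some extra records. At each forward message, choose $U_k$ uniformly, place the actual messages at the positions $U_k$ of the codebooks, and draw the other words as in step 1. Draw $G_k$ from its law in step 3 given $U_k$, and set $\hat U_k=U_k$. The ideal experiment has two properties.

- $U_k$ is uniform and independent of the codebooks and all earlier records, because a planted word has the same law as the other words.
- Given the $\ell$ transcripts of $\Pi$, the extra records are independent of $(\mathbf J,\mathbf K)$.

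Suppose steps 1–4 start from the ideal state. With probability $1-o(1)$, each group has size $\ell p(\zeta)(1+o(1))$. By the covering lemma, the marginal of (5) on the $\mathsf R$ systems is then within $o(1)$, on average, of their actual state. By Uhlmann's theorem, step 2 prepares (5) within average trace distance $o(1)$.

Measuring (5) gives a uniform $u$, independent of the codebook, and leaves $\psi^{\zeta,\mathbf f(u)}$. This is exactly what happens in the ideal experiment. Step 3 adds an error $o(1)$, and all other steps are the same operations in both experiments. The number of replaced messages does not depend on $\ell$. By the triangle inequality and monotonicity of trace distance, the joint law of the classical variables in $\Pi'$ is within $o(1)$ of the ideal law.

Now apply Lemma 7 to $\Pi'$. Take $V=U_k$ for the back messages in steps 3 and 4, take $V=\mathbf J$ for the last message, and take $V$ trivial otherwise. By the chain rule, the sum in the lemma is
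$$\sum_{k\text{ forward}}I(G_k\hat U_k:U_k\,|\,\text{earlier messages})+I(\mathbf K:\mathbf J\,|\,\text{earlier messages}).$$
In the ideal experiment this equals $\sum_k\log N_k+\ell nr$, by the two properties above. Each of $U_k$ and $\mathbf K$ has $2^{O(\ell)}$ values, so by (4) the true value differs by $o(\ell)$.

The protocol $\Pi'$ makes $\ell n+\sum_k(\log N_k)/C'+O(1)$ channel uses. Letting $\ell\to\infty$, then $\delta\to0$ and $C'\to C_\leftarrow$, we obtain
$$R_\leftarrow\ge\frac{\gamma+r}{1+\gamma/C_\leftarrow}. \tag{6}$$

If $R_\leftrightarrow\le C_\leftarrow$, then (2) follows from (1). Otherwise, by (3), we may choose $\Pi$ with $r>C_\leftarrow$ and $r\ge R_\leftrightarrow-\epsilon$. The right side of (6) is then decreasing in $\gamma$, so Lemma 8 gives
$$R_\leftarrow\ge\frac{C_\leftarrow\log d}{C_\leftarrow+\log d-r}.$$
Letting $\epsilon\to0$ completes the proof of Theorem 1.

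### D. Communication capacities

Here we prove Proposition 2. We may assume $C_\leftarrow>0$. Take a two-way communication protocol with $n$ channel uses, error $\epsilon$ and net rate $r$. For a uniform message $M$ and Bob's estimate $\hat M$,
$$I(M:\hat M)\ge\kappa:=(1-\epsilon)\log|\mathcal A_M|-1.$$

Run $\ell$ copies in parallel on the letters of a random outer code of rate just below $\kappa$. Averaged over the code, the copies are i.i.d. The $k$th batch of forward messages can therefore be compressed to $\ell(H(F_k|F_{<k})+\delta)$ bits, and these entropies sum to at most $\log|\mathcal A_F|$.

Send each compressed batch through $\mathcal E$ with a feedback code of rate just below $C_\leftarrow$. The average error vanishes, so we can fix an outer code and expurgate it. Hence
$$C_\leftarrow\ge\frac{\kappa}{n+(\log|\mathcal A_F|)/C_\leftarrow}.$$
This rearranges to $C_\leftarrow\ge r-c\epsilon-1/n$, which proves $C_\leftarrow\ge C_\leftrightarrow$. The reverse inequality is in (1).

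## IV. Upper bounds for measure-and-prepare channels

Let the input space be a direct sum of **blocks** $\mathsf X_s$, $s\in\mathcal S$. Each block has its own set $\mathcal W_s$ of $N_s$ outcomes. For each **setting** $g\in\{1,\dots,L\}$, let $\{M_{w|g}:w\in\mathcal W_s\}$ be a POVM on $\mathsf X_s$. Given states $\phi_w$, define the entanglement-breaking channel
$$\mathcal E(\rho)=\frac1L\sum_g\sum_s\sum_{w\in\mathcal W_s}\operatorname{Tr}(\rho M_{w|g})\,|g\rangle\langle g|\otimes\phi_w. \tag{7}$$

Write $\mathbb E_s$ for the uniform average over $\mathcal W_s$, and put $\sigma_s=\mathbb E_s\phi_w$. Let $\mathcal B_s$ be the set of functions $b(w)=\operatorname{Tr}B\phi_w$ on $\mathcal W_s$ with $B\ge0$ and $\operatorname{Tr}B\sigma_s=1$. We use three parameters of a block:

- $\chi_s$ is the maximum of $\log N_s-H(W|G)$ over input states on $\mathsf X_s$, where $G$ is the setting and $W$ the outcome;
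- $\Delta_s$ is the least number such that $\phi_w\le\Delta_s\sigma_s$ for all $w\in\mathcal W_s$;
- $\kappa_s(p)=\sup_{b\in\mathcal B_s}\mathbb E_s\,b^p$.

A block is **$\delta$-flat** if
$$\mathbb E_s|b-1|\le\delta\qquad\text{and}\qquad\mathbb E_s|N_s\operatorname{Tr}\rho M_{w|g}-1|\le\delta$$
for every $b\in\mathcal B_s$, every $g$, and every state $\rho$ on $\mathsf X_s$.

For an arbitrary input $\rho$, let $S$ be the block containing $W$. Its probability does not depend on $G$ and is at most one, so
$$\mathbb E\log(N_S\operatorname{Tr}\rho M_{W|G})\le\mathbb E\,\chi_S. \tag{8}$$

**Lemma 9.** *The channel (7) has $C_\leftarrow\le\max_s\chi_s+\log|\mathcal S|$ and $I\le\max_s\log\Delta_s+\log|\mathcal S|$.*

*Proof.* Put $\tau=(\mathbb 1/L)\otimes|\mathcal S|^{-1}\sum_s\sigma_s$. The Holevo information is at most $\max_\rho D(\mathcal E(\rho)\|\tau)$. Data processing from $(G,W)$ and (8) give the first bound.

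For any reference $\mathsf R$, the joint state of reference and output is at most $|\mathcal S|(\max_s\Delta_s)\,\rho_{\mathsf R}\otimes\tau$. This gives the second bound. ∎

In the next lemma, $t_s$ measures how far the outcomes in block $s$ are from uniform, given Bob's final record. The quantity $l_s$ is the part that Bob obtains from his quantum outputs. Without forward messages, their difference is limited by Alice's ability to bias the outcomes.

**Lemma 10.** *For every two-way protocol with $n$ uses of (7), there are a probability distribution $q_s$ and real numbers $t_s,l_s$ with the following properties.*

*(a) $\frac1nI(J:K|Z)\le\sum_sl_s+\log|\mathcal S|$.*

*(b) $l_s\le q_s\log\Delta_s$, and $p\,l_s\le t_s+q_s\log\kappa_s(p)$ for all $p\ge1$. In particular, $l_s\le t_s$.*

*(c) If block $s$ is $\delta$-flat, then $t_s\le\delta\log N_s+1$.*

*(d) If the protocol is back-assisted, then $\sum_s(t_s-l_s)\le\sum_sq_s\chi_s+\log|\mathcal S|$.*

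*Proof.* Let $\mathbf G,\mathbf W,\mathbf S$ be the sequences of settings, outcomes and blocks. For a fixed transcript $z$, Alice's operations compose to positive operators $A_{z,j}$ on the inputs. Bob's operations compose to positive operators $B_{z,k,\mathbf g}$ on the outputs. Thus
$$P(\mathbf g,\mathbf w,z,j,k)=L^{-n}\operatorname{Tr}(A_{z,j}M_{\mathbf w|\mathbf g})\operatorname{Tr}(B_{z,k,\mathbf g}\,\phi_{\mathbf w}), \tag{9}$$
where bold subscripts on $M$, $\phi$ and $\sigma$ denote tensor products.

Put $T=(Z,K,\mathbf G,\mathbf S)$ and $B_T=B_{Z,K,\mathbf G}$. For $w\in\mathcal W_{S_i}$, define
$$b_i(w)=\frac{\operatorname{Tr}B_T(\phi_{\mathbf W_{<i}}\otimes\phi_w\otimes\sigma_{\mathbf S_{>i}})}{\operatorname{Tr}B_T(\phi_{\mathbf W_{<i}}\otimes\sigma_{\mathbf S_{\ge i}})}.$$
The denominators are almost surely positive, since $\phi_w\le\Delta_s\sigma_s$. The function $b_i$ belongs to $\mathcal B_{S_i}$ and is determined by $(T,\mathbf W_{<i})$. Let $P_i$ be the conditional law of $W_i$ given $(T,\mathbf W_{<i})$. Set
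$$q_s=\frac1n\sum_i\Pr(S_i=s),$$
$$l_s=\frac1n\sum_i\mathbb E\big[1_{S_i=s}\log b_i(W_i)\big],\qquad t_s=\frac1n\sum_i\mathbb E\big[1_{S_i=s}\log(N_sP_i(W_i))\big].$$
Telescoping and the chain rule give, with $N_{\mathbf S}=\prod_iN_{S_i}$,
$$n\sum_sl_s=\mathbb E\log\frac{\operatorname{Tr}B_T\phi_{\mathbf W}}{\operatorname{Tr}B_T\sigma_{\mathbf S}},\qquad n\sum_st_s=\mathbb E\log\big(N_{\mathbf S}P(\mathbf W|T)\big). \tag{10}$$

(a) Let $Q$ be (9) with $\phi_{\mathbf w}$ replaced by $\sigma_{\mathbf s}$. It is a probability distribution, because it describes the same protocol run on another channel.

The sum of $M_{w|g}$ over a block is the projector $\mathbb 1_s$ onto that block, whatever $g$ is. Hence $J$ and $K$ are independent given $(Z,\mathbf S)$ under $Q$. It follows that
$$I(J:K|Z\mathbf S)\le D(P\|Q)=n\sum_sl_s.$$
Finally, $I(J:K|Z)\le I(J:K|Z\mathbf S)+n\log|\mathcal S|$.

(b) The first claim follows from $b_i\le\Delta_{S_i}$. For the second, condition on $(T,\mathbf W_{<i})$ with $S_i=s$. Jensen's inequality gives
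$$\sum_wP_i(w)\log\frac{b_i(w)^p}{N_sP_i(w)}\le\log\mathbb E_s\,b_i^p\le\log\kappa_s(p).$$
Average this over the conditioning and over $i$. The last claim follows from $\kappa_s(1)=1$.

(c) Fix $i$ and put $V=(Z,K,\mathbf G,\mathbf W_{\ne i})$. By (9), for $w\in\mathcal W_s$,
$$\Pr(V=v,W_i=w)=\operatorname{Tr}(A'_vM_{w|g_i})\operatorname{Tr}(B'_v\phi_w)=Q'(v)\,N_s^{-1}a_v(w)\,b_v(w).$$
Here $A'_v,B'_v\ge0$ and $Q'(v)=\operatorname{Tr}(A'_v\mathbb 1_s)\operatorname{Tr}(B'_v\sigma_s)$. The normalised factors $a_v$ and $b_v$ have mean one, and they are of the two kinds in the definition of flatness.

The number $Q'(v)$ is the probability of $\{V=v,S_i=s\}$ when the $i$th use outputs $\sigma_{S_i}$ instead of $\phi_{W_i}$. This change does not affect the law of $S_i$, so $\sum_vQ'(v)=\Pr(S_i=s)$. By flatness,
$$\mathbb E_s\min(a_vb_v,1)\ge1-\mathbb E_s(1-a_v)_+-\mathbb E_s(1-b_v)_+\ge1-\delta.$$
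Conditional on $S_i=s$, the law of $(V,W_i)$ is therefore within $\delta$ of a law in which $W_i$ is uniform and independent of $V$. By (4),
$$\log N_s-H(W_i|V,S_i=s)\le\delta\log N_s+1.$$
On this event $(T,\mathbf W_{<i})$ is a function of $V$. So the same bound holds with $(T,\mathbf W_{<i})$ in place of $V$, and averaging over $i$ proves (c).

(d) In a back-assisted protocol, $A_z=\sum_jA_{z,j}$ is a state, and $\{B_{z,k,\mathbf g}\}_{z,k}$ is a POVM for each $\mathbf g$. By (9) and (10),
$$n\sum_s(t_s-l_s)=\mathbb E\log\big(N_{\mathbf S}\operatorname{Tr}A_ZM_{\mathbf W|\mathbf G}\big)+\mathbb E\log\frac{L^{-n}\operatorname{Tr}B_T\sigma_{\mathbf S}}{P(T)}.$$
The numerator in the last term sums to $|\mathcal S|^n$ over all values of $T$. By Jensen's inequality, that term is at most $n\log|\mathcal S|$.

For the first term, let $\rho_i$ be the state of the $i$th input conditional on the earlier messages, settings and outcomes. Given these, Alice's and Bob's systems are in a product state, and $\rho_i$ is determined by Alice's operations alone. Thus
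$$\operatorname{Tr}A_ZM_{\mathbf W|\mathbf G}=\prod_i\operatorname{Tr}\rho_iM_{W_i|G_i}.$$
The conditional law of $(G_i,W_i)$ is $L^{-1}\operatorname{Tr}\rho_iM_{w|g}$. Applying (8) to each use bounds the first term by $n\sum_sq_s\chi_s$. ∎

## V. Channels that attain the bound

### A. Random measurements

**Lemma 11.** *(i) For $0<\delta<1$ there are integers $r,L\le\mathrm{poly}(1/\delta)$ with the following property. For every $D$ there are $L$ projective measurements $\{P_{x|g}\}_{x=1}^D$ on $\mathbb C^{Dr}$, with projectors of rank $r$, such that every state $\rho$ satisfies*
$$\frac1{LD}\sum_{g,x}|D\operatorname{Tr}\rho P_{x|g}-1|\le\delta.$$

*(ii) For $p\ge1$ there is a constant $c_p$ with the following property. For all $D$ and $L'$ there are $L'$ orthonormal bases $\{v_{h,y}\}_{y=1}^D$ of $\mathbb C^D$ such that every state $\rho$ satisfies*
$$\frac1{L'D}\sum_{h,y}\big(D\langle v_{h,y}|\rho|v_{h,y}\rangle\big)^p\le c_p\Big(1+\frac{D^{p-1}}{L'}\Big).$$

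*Proof.* By convexity it suffices to consider pure states $\psi$. We use the following concentration bound [17, Corollary 17]. Consider a function of independent Haar unitaries on $\mathbb C^N$ that is $\Lambda$-Lipschitz for the $\ell_2$ sum of Hilbert–Schmidt distances. It exceeds its mean by $t$ with probability at most $e^{-Nt^2/12\Lambda^2}$. We also use that the unit sphere of $\mathbb C^N$ has an $\eta$-net of size at most $(1+2/\eta)^{2N}$.

(i) Put $\eta=\delta/6$, $r=\lceil\eta^{-2}\rceil$ and $L=\lceil25\eta^{-2}\ln(3/\eta)\rceil$. Let $P_{x|g}=U_g^\dagger(|x\rangle\langle x|\otimes\mathbb 1_r)U_g$, with the $U_g$ Haar random. Put $a_{g,x}=D\|P_{x|g}\psi\|^2$, and let $f(\psi)^2$ be the average of $(\sqrt{a_{g,x}}-1)^2$ over $(g,x)$.

The function $f$ is $1$-Lipschitz in $\psi$ and $L^{-1/2}$-Lipschitz in the unitaries. Each $a_{g,x}$ has mean one and variance $(D-1)/(Dr+1)\le1/r$, so $\mathbb Ef\le\eta$. A union bound gives unitaries for which $f\le2\eta$ on an $\eta$-net, and hence $f\le3\eta$ everywhere. By Cauchy–Schwarz, the average of $|a_{g,x}-1|$ is at most $2f\le\delta$.

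(ii) Let $v_{h,y}=U_h^\dagger|y\rangle$, with the $U_h$ Haar random, and define the norm
$$\|\psi\|_*=\Big(\sum_{h,y}|\langle v_{h,y}|\psi\rangle|^{2p}\Big)^{1/2p}.$$
For a unit vector $\psi$, it is $1$-Lipschitz in the unitaries. Since $\mathbb E|\langle v_{h,y}|\psi\rangle|^{2p}\le\Gamma(p+1)D^{-p}$, its mean is at most $\beta=(\Gamma(p+1)L'D^{1-p})^{1/2p}$.

As $5^{2D}e^{-49D/12}<1$, some choice of unitaries has $\|\psi\|_*\le\beta+7$ on a $\frac12$-net. Then $\|\psi\|_*\le2(\beta+7)$ on the whole sphere. Raise this to the power $2p$ and multiply by $D^{p-1}/L'$. ∎

### B. Family of examples

Here we prove Theorem 4. Take $\delta=1/\lambda$, with $r$ and $L$ as in Lemma 11(i), and put
$$D_s=\lceil2^{a_s\lambda}\rceil,\qquad L'=\lceil2^{(1-a_3)\lambda}\rceil,\qquad p=1/a_3.$$
The channel has the form (7), with four blocks.

1. The first block is a noiseless classical channel on $D_1$ symbols. It ignores $g$.
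2. The second block applies measurement $g$ of Lemma 11(i), with $D_2$ outcomes, and prepares $|x\rangle$ on outcome $x$.
3. The third block applies measurement $g$ of Lemma 11(i), with $L'D_3$ outcomes labelled $(h,y)$. It prepares the vector $v_{h,y}\in\mathbb C^{D_3}$ of Lemma 11(ii).
4. The fourth block ignores $g$ and chooses its own setting $g'$, which it does not reveal. Using Lemma 11(i) with $D_4$ outcomes, it has $w=(g',x)$, $M_{w|g}=P_{x|g'}/L$ and $\phi_w=P_{x|g'}/r$.

All prepared states fit in $\mathbb C^{D_4r}$. The output dimension is therefore $LD_4r$, and $d=\Theta(2^\lambda r)$. These agree with the theorem.

Every block has $\Delta_s=D_s$, and $\chi_1=\log D_1$. By (4) and Lemma 11(i), $\chi_2$, $\chi_3$ and $\chi_4$ are $O(1)$, and block 4 is $\delta$-flat. Since $D_3^{p-1}=O(L')$, Lemma 11(ii) gives $\kappa_3(p)=O(1)$.

**Lower bounds.** Block 1 gives $C_\leftarrow\ge\log D_1$.

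Suppose Alice sends half of a maximally entangled state through block 2 or 3, and Bob returns $g$. By measuring the complex conjugate projectors, Alice learns the channel's outcome with certainty. The setting and outcome are jointly uniform.

For block 2, Bob also knows the outcome, so $R_\leftarrow\ge\log D_2$. For block 3, Alice sends $h$ and Bob measures in basis $h$ to learn $y$. They then share $(g,h,y)$, having communicated $(g,h)$, so $R_\leftrightarrow\ge\log D_3$.

A maximally entangled input to block 4 gives, apart from the independent register $g$, the state
$$\frac1{LD_4}\sum_{g',x}\frac{\bar P_{x|g'}}r\otimes\frac{P_{x|g'}}r.$$
Its marginals are maximally mixed, and its rank is at most $LD_4r^2$. Hence $I\ge\log D_4-\log L$.

**Upper bounds.** Lemma 9 gives the required bounds on $C_\leftarrow$ and $I$. For any two-way protocol, Lemma 10(b) and (c) give
$$l_s\le q_sa_s\lambda+O(1)\quad(s=1,2,3),\qquad l_4\le t_4=O(1). \tag{11}$$
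By Lemma 10(a) and (3), $R_\leftrightarrow\le a_3\lambda+O(1)$.

Now let the protocol be back-assisted. Every $t_s-l_s$ is nonnegative, so Lemma 10(b) and (d) give
$$\frac{1-a_3}{a_3}\,l_3\le t_3-l_3+O(1)\le q_1a_1\lambda+O(1). \tag{12}$$
Put $a^*=a_1/(a_1+1-a_3)$. The definition of $\mathcal R$ gives $a^*\le a_2\le a_3$, so $\theta=a^*/a_3$ lies in $[0,1]$. Bound $\theta l_3$ by (11) and $(1-\theta)l_3$ by (12). Then
$$l_1+l_3\le\Big[q_1a_1\frac{1-a^*}{1-a_3}+q_3a^*\Big]\lambda+O(1)=(q_1+q_3)a^*\lambda+O(1).$$
Consequently $\sum_sl_s\le a_2\lambda+O(1)$, and so $R_\leftarrow\le a_2\lambda+O(1)$. This proves Theorem 4.

For Corollary 5, Theorem 1 and (1) show that every normalised triple, and every normalised entanglement-breaking quadruple, lies in the stated closed set. Conversely, Theorem 4 covers the points of $\mathcal R$ with $0<a_3<1$, and these are dense in $\mathcal R$. Indeed, if $a_3=0$, use $(0,0,\epsilon,\max(a_4,\epsilon))$. If $a_3=1$, then $a_1=0$ or $a_2=1$, and capping the first three coordinates at $1-\epsilon$ stays in $\mathcal R$.

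### C. Specific example

Finally, we prove Proposition 6. In dimension $N$ a power of two, there are $N+1$ mutually unbiased bases. For any state, the squares of their outcome probabilities sum to $1+\operatorname{Tr}\rho^2\le2$ [18].

Put $D=2^\lambda$ and $L=D^2+1$, and take two blocks. The first is a noiseless classical channel on $2^\mu$ symbols. The second measures $\mathbb C^{D^2}$ in the $g$th mutually unbiased basis, with outcomes labelled $(h,y)\in\{1,\dots,D\}^2$. It prepares the $y$th vector of the $h$th mutually unbiased basis of $\mathbb C^D$.

We have $\chi_1=\log\Delta_1=\mu$ and $\log\Delta_2=\lambda$. The bound on squared probabilities gives $\kappa_2(2)\le2$ and, with Jensen's inequality, $\chi_2\le1$. Lemma 9 and the protocols of Subsection V-B now give the stated bounds on $C_\leftarrow$ and $R_\leftrightarrow$.

For a back-assisted protocol, use the second block $\mu$ times with maximally entangled inputs. Bob returns the settings, and Alice learns the outcomes. She sends the $\mu$ labels $h$ through $\lambda$ uses of the first block, and Bob then measures to obtain the labels $y$. This yields $2\lambda\mu$ net bits from $\lambda+\mu$ channel uses, without error.

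Conversely, Lemma 10(b) and (d) give
$$l_1\le q_1\mu,\qquad l_2\le q_2\lambda,\qquad l_2\le t_2-l_2+1\le q_1\mu+3.$$
Hence, by Lemma 10(a) and (3),
$$R_\leftarrow\le\max_{q_1+q_2=1}\big[q_1\mu+\min(q_2\lambda,q_1\mu)\big]+4=\frac{2\lambda\mu}{\lambda+\mu}+4.$$

The right side of (2) is nondecreasing in both $C_\leftarrow$ and $R_\leftrightarrow$, and here $2\lambda\le\log d\le2\lambda+1$. It is therefore at least
$$\frac{2\lambda\mu}{\lambda+\mu+1}\ge\frac{2\lambda\mu}{\lambda+\mu}-\frac12.$$
The two sides of (2) thus differ by at most $4.5$ bits.

## VI. Conclusion

The auxiliary forward link does not increase the net communication capacity with feedback, but it can increase the randomness distribution capacity. Inequality (2) limits this increase, because Alice's compressed messages and the randomness she shares draw on the same $\log d$ bits of local entropy per channel use. Entanglement-breaking channels realise every leading-order combination of the three capacities that this limit permits.

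For channels that are not entanglement-breaking, $I$ can exceed $\log d$ and $C$ can be smaller than $C_\leftarrow$. We have not determined the joint range when these two quantities are included for such channels.
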